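\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\VS}{\mathit{2VS}}
\newcommand{\QS}{\mathit{QS}}
\newcommand{\QLQSR}{\mathit{4LQS}^{R}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\pow}{\operatorname{pow}}
\newcommand{\Fin}{\mathit{Finite}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}

\title{On the satisfiability problem for the two-variable fragment of set theory
and some applications to stratified syllogistics and modal logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
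We study the fragment $\VS$ of set theory whose formulae have any number of free
variables but only two bound ones, which may be quantified and requantified at
will over the von Neumann universe. Besides membership and equality, $\VS$ has
rank comparison, a finiteness predicate for free variables, and free variables for
binary relations between sets of equal rank. We prove that its satisfiability
problem is decidable and \textsf{EXPSPACE}-complete, and that ZFC proves or
refutes the existential closure of each of its formulae. In particular, truth is
decidable for two-variable sentences and for $\exists^*\forall\exists$-sentences
of set theory. Satisfiable formulae have models of rank below $\omega^\omega$, and
this bound is optimal. As applications, we decide the two-variable stratified
syllogistic with arbitrarily many sorts and express Boolean modal logic in $\VS$.
\end{abstract}

\section{Introduction}

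Decidable fragments of set theory have mostly been obtained in two ways. The first
is to extend the unquantified multi-level syllogistic of \cite{FOS80} by a few
constructs, such as general union \cite{CFS87}, rank comparison \cite{CCF88},
powerset and singleton \cite{Can91,COU02}, or the last two together with
finiteness \cite{CU14}. Boolean set theory with Cartesian products has recently
been treated in \cite{CU26}. The second way is to fix a quantifier prefix. Truth
is decidable for $\exists^*\forall$-sentences \cite{OPP96} and, by a theorem of
Bell\`e and Parlamento \cite{BP06}, for $\exists^*\forall\forall$-sentences; longer
blocks of universal quantifiers are studied in \cite{OP12}. Gogol \cite{Gog79} and
Friedman \cite{Fri03} showed that ZF decides all sentences with three quantifiers.

For stratified languages, Cantone and Nicolosi Asmundo \cite{CN13} proved the
decidability of the four-sorted syllogistic $\QLQSR$, in which nested quantifiers
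are subject to a linking condition. It expresses the powerset operator, Boolean
operations on relations, and the modal logic $\mathsf{K45}$. Their paper closes by
asking for languages that also accommodate general union, the modal logic
$\mathsf{K}$, and Boolean modal logics, and for a comparison with the one-sorted
setting. General union and the modal operators need unlinked alternations of
quantifiers. However, like the powerset operator, they need only \emph{two} bound
variables. This suggests giving up the sorts and the linking condition, and
limiting the number of bound variables instead.

With three variables one can already formalize all of set theory \cite{TG87}. Pure
logic with two variables is decidable \cite{Sco62,GKV97}, but that result concerns
arbitrary structures. In the universe of sets, membership is extensional and well
founded, and every subset of every set is present and must obey the formula. We
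are not aware of an earlier decision procedure for two-variable truth in this
structure.

In this paper we give one. It applies to the language $\VS$ (Two-Variable
Syllogistic), which has two bound variables, arbitrarily many free ones, and no
limit on the nesting or alternation of quantifiers. The language also has rank
comparison, a finiteness predicate for free variables, and free variables for
relations between sets of equal rank. The procedure runs in exponential space. It
shows that ZFC settles the satisfiability of each formula, and that satisfiable
formulae have models of rank below $\omega^\omega$. The decidability of
$\exists^*\forall\forall$-sentences and of prenex three-quantifier sentences are
special cases, although the cited proofs need weaker axioms than ours.

The proof rests on two facts. First, the membership relation of a model can be
rearranged so that the sets fall into boundedly many classes, and each witness
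needed from a higher rank serves all the lower members of a class at once. Second,
the possible shapes of the next level of the hierarchy depend on the sizes of these
classes only up to a fixed threshold. Models can therefore be described by the
transfinite runs of a finite automaton. Following the growth of finitely many
regions stage by stage, with thresholds, is an idea from the formative processes
of \cite{COU02,CU14}. We also use the Rieger--Bernays permutation method (see
\cite{For95}) and automata on ordinals \cite{Buc65,DR10}.

We then show that the bounds on space and rank are optimal for $\VS$, and that
$\VS$ becomes undecidable if it can say that a bound variable is a singleton.
Finally, we derive the decidability of two-variable stratified syllogistics with
any number of sorts, and translate Boolean modal logic into $\VS$. The language
$\VS$ is not an extension of $\QLQSR$, whose quantifier prefixes may be long.

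\section{The language $\VS$}

We first describe a language $\QS$ with unrestricted quantification, and then
single out $\VS$ inside it. We work in ZFC.

\subsection{The unrestricted language $\QS$}

\paragraph{Syntax of $\QS$.}
There are \emph{set variables} $x,y,z,u,v,\dots$ and \emph{relation variables}
$R,S,\dots$. The atomic formulae are
\[
x=y,\qquad x\in y,\qquad x\prec y,\qquad \Fin(x),\qquad \langle x,y\rangle\in R .
\]
Formulae are built from them by propositional connectives and by quantifiers over
set variables. We abbreviate $\neg(x\prec y)\wedge\neg(y\prec x)$ as $x\approx y$.

\paragraph{Semantics of $\QS$.}
The \emph{rank} of a set $b$ is $\rk b=\sup\{\rk a+1:a\in b\}$. Thus the rank of a
finite union is the largest of the ranks of its terms. We write $V_\alpha$ for the
set of all sets of rank less than $\alpha$, and call
$L_\alpha=V_{\alpha+1}\setminus V_\alpha$ the \emph{level} $\alpha$. Limit
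ordinals are nonzero. We write $[a\in b]$ for the truth value, $0$ or $1$, of
$a\in b$.

A relation is \emph{horizontal} if it is a set of pairs $\langle a,b\rangle$ with
$\rk a=\rk b$. An \emph{interpretation} assigns sets to the set variables and
horizontal relations to the relation variables. The atom $x\prec y$ means
$\rk x<\rk y$, the other atoms have their usual meaning, and quantifiers range
over all sets. A formula is \emph{satisfiable} if it has a \emph{model}, that is,
an interpretation making it true. The \emph{rank} of a model is the largest rank
of the value of a free variable.

For a limit ordinal $\lambda$, an interpretation satisfies $\varphi$
\emph{in $V_\lambda$} if its values lie in $V_\lambda$ and it makes $\varphi$ true
when the quantifiers are restricted to $V_\lambda$. We use the following form of
the reflection principle \cite[Chapter 12]{Jec03}: for each $\varphi$ there is a
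closed unbounded class of limit ordinals $\lambda$ such that an interpretation
with values in $V_\lambda$ satisfies $\varphi$ if and only if it satisfies
$\varphi$ in $V_\lambda$. As usual, statements about truth in the universe are
schemes, with one instance for each $\varphi$.

\subsection{Characterizing $\VS$}

Fix two set variables $u$ and $v$, and call all other set variables
\emph{parameters}. A formula of $\QS$ belongs to $\VS$ if it obeys two
restrictions.
\begin{enumerate}[{Restr.} I.]
\item Only $u$ and $v$ are quantified, and neither is free in the formula.
\item The predicate $\Fin$ is applied to parameters only.
\end{enumerate}
Restriction~I allows variables to be reused. For instance,
$x=\pow(\bigcup y)$ can be written as
\[
(\forall u)\bigl(u\in x\leftrightarrow
(\forall v)(v\in u\rightarrow(\exists u)(v\in u\wedge u\in y))\bigr).
\]
Our proof needs Restriction~II because the rearrangement of
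Lemma~\ref{le:rearr} may turn finite sets into infinite ones.

\section{The satisfiability problem for $\VS$-formulae}

The decision procedure is obtained in four steps:
\begin{enumerate}[(i)]
\item satisfiability in $V_\lambda$ is reduced to the same problem for normalized
conjunctions;
\item models of a normalized conjunction are replaced by uniform colourings of
$V_\lambda$;
\item uniform colourings are described by the runs of length $\lambda$ of a finite
automaton;
\item satisfiability in the universe is characterized by a decidable property of
the automaton.
\end{enumerate}

\subsection{Normalized conjunctions}

We admit auxiliary unary predicate symbols. A \emph{normalized conjunction} is an
expression
\[
\psi\;\equiv\;(\forall u)(\forall v)\theta_0\;\wedge\;
\bigwedge_{i=1}^m(\forall u)(\exists v)(u\neq v\wedge\theta_i)\;\wedge\;
\psi_{\mathrm{fin}},\qquad m\ge1 .
\]
Here the $\theta_i$ are quantifier-free, contain no set variable other than $u$
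and $v$, and do not contain $\Fin$. They may contain atoms $P(u)$ and $P(v)$. The
last conjunct is a conjunction of statements ``$P$ is finite'' and ``$P$ is
infinite''. A \emph{$\lambda$-model} of $\psi$ is an expansion of
$(V_\lambda,\in,\prec)$ that satisfies $\psi$, in which the unary predicates are
arbitrary subsets of $V_\lambda$ and the relation variables are arbitrary
horizontal relations on $V_\lambda$. An \emph{$i$-witness} of $a$ is an element
$b\ne a$ such that $\theta_i(a,b)$ holds.

Let $\varphi$ be a $\VS$-formula. Take a new parameter $z$ and add to $\varphi$,
for each of its relation variables $R$, the conjunct
\begin{equation}\label{eq:bound}
(\forall u)(\forall v)(\langle u,v\rangle\in R\rightarrow u\prec z).
\end{equation}
This does not affect satisfiability, either in the universe or in any $V_\lambda$
with $\lambda$ a limit. From now on we assume that it has been done.

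\begin{lemma}\label{le:normal}
From each truth assignment to the atoms $\Fin(x)$ of $\varphi$ one can compute in
polynomial time a normalized conjunction, with a predicate $N_x$ for each
parameter $x$, so that the following holds for every limit ordinal $\lambda$. The
interpretations satisfying $\varphi$ in $V_\lambda$ are exactly those obtained
from $\lambda$-models of these conjunctions by keeping the relations and assigning
to each $x$ the unique element of $N_x$.
\end{lemma}

\begin{proof}
For each parameter $x$ introduce predicates $N_x,E_x$ and the conjuncts
\[
(\exists u)N_x(u),\qquad
(\forall u)(\forall v)(N_x(u)\wedge N_x(v)\rightarrow u=v),
\]
\[
(\forall u)(\forall v)\bigl(N_x(v)\rightarrow(E_x(u)\leftrightarrow u\in v)\bigr).
\]
Replace $\Fin(x)$ by its truth value, and record in $\psi_{\mathrm{fin}}$ that
$E_x$ is finite or infinite accordingly. An atom has at most two set variables, so
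its parameters can be eliminated within two variables. For example, $u\in x$
becomes $(\exists v)(N_x(v)\wedge u\in v)$, and $x\in y$ becomes
$(\exists u)(\exists v)(N_x(u)\wedge N_y(v)\wedge u\in v)$.

Now apply Scott's reduction \cite{Sco62,GKV97}. Write all quantifiers in terms of
$\exists$. Repeatedly replace an innermost subformula $(\exists v)\eta$ by $P(u)$,
with $P$ new, and set aside the conjuncts
$(\forall u)(\forall v)(\eta\rightarrow P(u))$ and
$(\forall u)(\exists v)(P(u)\rightarrow\eta)$. Treat $(\exists u)\eta$
symmetrically. At the end, take the universal closure of the remaining
quantifier-free formula. Finally, since $V_\lambda$ has at least two elements,
$(\exists v)\eta(u,v)$ is equivalent to
$(\exists v)(u\ne v\wedge(\eta(u,v)\vee\eta(u,u)))$. By (\ref{eq:bound}), the
relations of a $\lambda$-model are elements of $V_\lambda$.
\end{proof}

We fix a normalized conjunction $\psi$ until Theorem~\ref{th:main}.

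\subsection{A uniform model property for normalized conjunctions}

The members of a class may rely on infinitely many different witnesses of higher
rank, and a finite automaton cannot keep track of them individually. We show that
they can be made to share their witnesses.

\subsubsection{Rearranging the membership relation}

We say that $b$ \emph{splits} a set $X$ if $X\cap V_{\rk b}$ contains both a
member and a non-member of $b$. A pair $(b,\eps)$ with $\eps\in\{0,1\}$
\emph{serves} $a$ if $\rk a<\rk b$ and $[a\in b]=\eps$.

\begin{lemma}\label{le:rearr}
Let $\lambda$ be a limit ordinal, $\emptyset\ne X\subseteq V_\lambda$, and
$W_1,\dots,W_m\subseteq V_\lambda\times\{0,1\}$. Suppose that every element of $X$
is served by some member of each $W_i$. Then there are a rank-preserving
permutation $\pi$ of $V_\lambda$ and a partition of $X$ into at most $8m^4$ blocks
such that:
\begin{enumerate}[(a)]
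\item for every $b$ we have $b\mathbin{\triangle}\pi(b)\subseteq X$, and either
$\pi(b)=b$ or both $b$ and $\pi(b)$ split $X$;
\item for every block $B$, every $a\in B$ and every $i$, there is
$(b,\eps)\in W_i$ such that $\rk b>\rk a$ and $[a'\in\pi(b)]=\eps$ for all
$a'\in B\cap V_{\rk b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We shall choose a finite set $E\subseteq X$, whose elements will be singleton
blocks. Put $b\sim b'$ if $b=b'$, or if $b$ and $b'$ have equal rank, both split
$X$, and $b\mathbin{\triangle}b'\subseteq X\setminus E$. This is an equivalence
relation. We shall define an injective partial map $b\mapsto b^*$, with
$b^*\sim b$, whose domain has finitely many elements on each level. On each
$\sim$-class it is a finite partial injection, so it extends to a permutation of
that class. Together these permutations form $\pi$. Then (a) holds. So does (b)
for the singleton blocks, since $[a\in\pi(b)]=[a\in b]$ for $a\in E$.

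Call $E$ \emph{adequate} for a finite set $S\subseteq V_\lambda$ if it meets every
nonempty set among
\[
X\cap b,\qquad X\setminus b,\qquad X\cap(b\mathbin{\triangle}b')
\qquad(b,b'\in S).
\]
There is an adequate set with at most $2|S|+\binom{|S|}{2}$ elements.

\medskip\noindent
\textbf{Case 1: $X$ has an element $x_0$ of maximal rank.}
Choose $(b_i,\eps_i)\in W_i$ serving $x_0$, and let $S=\{b_1,\dots,b_m\}$. Note
that $X\subseteq V_{\rk b}$ for all $b\in S$. Take $E$ adequate for $S$. For each
$b\in S$ such that $b\cap X$ has an element of rank $\rk x_0$, add one such
element to $E$. The only further block is $X_0=X\setminus E$, if it is nonempty.
For $b\in S$ put $b^*=b\cup X_0$ if $x_0\in b$, and $b^*=b\setminus X_0$
otherwise.

If $b$ does not split $X$, then $b^*=b$. By adequacy, $b^*$ splits $X$ whenever
$b$ does, and the map is injective. As for ranks, we have
$b^*\subseteq V_{\rk b}$, so $\rk b^*=\rk b$ if $\rk(b\setminus X)=\rk b$.
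Otherwise $\rk b=\rk(b\cap X)=\rk x_0+1$, and $b^*$ retains an element of $E$ of
rank $\rk x_0$. Thus $b^*\sim b$. The pairs $(b_i,\eps_i)$ give (b) for $X_0$.

\medskip\noindent
\textbf{Case 2: $\rho=\rk X$ is a limit ordinal.}
Call $i$ \emph{recurrent} if for every $\gamma<\rho$ some $(b,\eps)\in W_i$ with
$\gamma<\rk b<\rho$ serves an element of $X$. Fix one $\gamma<\rho$ for which this
fails for all non-recurrent $i$, and let $X'=X\setminus V_\gamma$. For $x\in X'$
and each non-recurrent $i$, choose a pair in $W_i$ serving $x$. Let $S(x)$ be the
set of first components of these pairs. It has at most $m$ elements, all of rank
at least $\rho$.

Pick $x_0\in X'$. Then pick $x_1,\dots,x_m\in X'$ so that every $b\in S(x_0)$ with
$\rk(b\cap X)=\rho$ contains one of them. Let $S=S(x_0)\cup\dots\cup S(x_m)$, and
take $E$ adequate for $S$.

Let $\mu$ be the cofinality of $\rho$. Give each $\xi<\mu$ a label
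$(i_\xi,j_\xi)\in\{1,\dots,m\}\times\{0,\dots,m\}$, using every label cofinally
often. By recursion choose a continuous increasing sequence
$(\delta_\xi)_{\xi<\mu}$, cofinal in $\rho$, such that:
\begin{itemize}
\item $E\subseteq V_{\delta_0}$, and $(X\setminus E)\cap V_{\delta_0}$ has at
least $2(m+1)$ elements;
\item every interval $[\delta_\xi,\delta_{\xi+1})$ contains the rank of an element
of $X$;
\item if $i_\xi$ is recurrent, there is a pair $(b_\xi,\eps_\xi)\in W_{i_\xi}$
which serves an element of $X$ and satisfies
$\delta_\xi<\rk b_\xi<\delta_{\xi+1}$.
\end{itemize}
We partition $X\setminus E$ into blocks $X_0,\dots,X_m$, with indices taken modulo
$m+1$. The elements of rank below $\delta_0$ are distributed so that every block
gets at least two. Those with rank in $[\delta_\xi,\delta_{\xi+1})$ go to
$X_{j_\xi+1}$. Every $X_j$ then has rank $\rho$.

\emph{Non-recurrent indices.} For $b\in S$, obtain $b^*$ from $b$ by including the
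whole of $X_j$ if $x_j\in b$ and excluding the whole of $X_j$ otherwise, for
$j=0,\dots,m$. We make one exception: if $b\notin S(x_0)$ and
$b\cap X\ne\emptyset$, then $X_0$ is always included.

As in Case~1, $b^*=b$ if $b$ does not split $X$, the set $b^*$ splits $X$
otherwise, and the map is injective on $S$. The rank is preserved if
$\rk(b\setminus X)=\rk b$. If not, then $\rk b=\rk(b\cap X)=\rho$, and it suffices
that $b^*$ include some $X_j$. For $b\in S(x_0)$ this follows from the choice of
$x_1,\dots,x_m$, and for $b\notin S(x_0)$ from the exception. Hence $b^*\sim b$.
For $b\in S(x_j)$ and $a\in X_j$ we have $[a\in b^*]=[x_j\in b]$. So the pairs
chosen for $x_j$ give (b) for $X_j$ and every non-recurrent $i$.

\emph{Recurrent indices.} Let $i_\xi$ be recurrent, and write $b=b_\xi$ and
$j=j_\xi$. If $b$ does not split $X$, then $[a\in b]=\eps_\xi$ for all
$a\in X\cap V_{\rk b}$, and we put $b^*=b$. Otherwise modify $b$ so that
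$[a\in b^*]=\eps_\xi$ for all $a\in X_j\cap V_{\rk b}$. In addition, take two
elements of $X_{j+1}\cap V_{\delta_0}$, include one in $b^*$ and exclude the
other. No element of $X_j$ has its rank in $[\delta_\xi,\delta_{\xi+1})$, so all
these changes take place within $V_{\delta_\xi}$. Since $\rk b>\delta_\xi$, the
rank is preserved, and $b^*\sim b$.

The sets $b_\xi$ have distinct ranks, all below $\rho$, so the whole map is
injective. Given $a\in X_j$ and a recurrent $i$, any $\xi$ with label $(i,j)$ and
$\delta_\xi>\rk a$ provides the pair required in (b).

\medskip
In Case~2 we have $|S|\le2m^2$, so there are at most $4m^2+2m^4+m+1\le8m^4$
blocks. In Case~1 there are at most $3m+\binom m2+1\le 8m^4$.
\end{proof}

\subsubsection{Uniform colourings}

A \emph{kind} specifies truth values for all the atoms $P(u)$ and
$\langle u,u\rangle\in R$, with $P$ and $R$ occurring in $\psi$, and a
\emph{direction} for each $i\in\{1,\dots,m\}$. The directions are \emph{down},
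\emph{level} and \emph{up}; they say whether an $i$-witness is to be found at a
lower, equal or higher rank. A \emph{colour} is a kind together with a \emph{tag}
from $\{1,\dots,8m^4\}$. Let $C$ be the set of colours.

Suppose that $a$ and $b$ have colours $c$ and $d$, that $\rk a<\rk b$, and that
$\eps=[a\in b]$. Since relations are horizontal, the truth values of
$\theta_i(a,b)$ and $\theta_i(b,a)$ depend only on $c$, $d$ and $\eps$. We denote
them by $\theta_i^{\uparrow}(c,d,\eps)$ and $\theta_i^{\downarrow}(c,d,\eps)$,
respectively. They do not depend on the tags.

Given a colouring $\chi:V_\beta\to C$, the \emph{trace} of a set $b\in L_\beta$ is
\[
\{(\chi(a),[a\in b]):a\in V_\beta\}\subseteq C\times\{0,1\}.
\]
For $\tau\subseteq C\times\{0,1\}$ and $d\in C$ we use the following terms.
\begin{itemize}
\item The colour $d$ \emph{fits} $\tau$ if $\theta_0^\uparrow(c,d,\eps)$ and
$\theta_0^\downarrow(c,d,\eps)$ hold for all $(c,\eps)\in\tau$ and, for each $i$
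of direction down in $d$, $\theta_i^\downarrow(c,d,\eps)$ holds for some
$(c,\eps)\in\tau$.
\item A \emph{request} is a pair $(c,i)$ such that $i$ has direction up in $c$.
The pair $(\tau,d)$ \emph{answers} it if there is exactly one $\eps$ with
$(c,\eps)\in\tau$, and $\theta_i^\uparrow(c,d,\eps)$ holds for this $\eps$. We say
the same of a set with trace $\tau$ and colour $d$.
\item Let $A$ be any set coloured by $C$. Interpret $\in$ and $\prec$ on $A$ as
empty, and the atoms $P(u)$ and $\langle u,u\rangle\in R$ as the colours
prescribe. We call $A$ \emph{coherent} if the relations between distinct elements
can be chosen so that $\theta_0$ holds on $A\times A$ and every element has an
$i$-witness in $A$ for each of its indices $i$ of direction level.
\end{itemize}

\begin{definition}
A colouring of $V_\lambda$ is \emph{uniform} if:
\begin{enumerate}[(U1)]
\item the colour of every set fits its trace;
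\item every level is coherent;
\item whenever $(c,i)$ is a request and $c$ occurs on $L_\alpha$, some set of rank
greater than $\alpha$ answers $(c,i)$;
\item the unary predicates prescribed by the colours satisfy
$\psi_{\mathrm{fin}}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:uniform}
For every limit ordinal $\lambda$, the conjunction $\psi$ has a $\lambda$-model if
and only if $V_\lambda$ has a uniform colouring.
\end{lemma}

\begin{proof}
Given a uniform colouring, read the unary predicates off the colours and choose
the relations on each level by (U2). Then $\theta_0$ and the witnesses of
directions down and level are provided by (U1) and (U2). If $a$ has colour $c$ and
a set $b$ of higher rank answers $(c,i)$, then $[a\in b]$ is the unique $\eps$ in
the definition, so $b$ is an $i$-witness of $a$. With (U4), we have a
$\lambda$-model.

Conversely, take a $\lambda$-model. Choose witnesses for every element and give it
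the corresponding kind. We assign tags to one kind at a time, changing the model
as we go. After a kind has been treated, each of its elements $a$ will have, for
each $i$ of direction up, an $i$-witness of higher rank that does not split the
colour class of $a$.

Let $X\neq\emptyset$ be the set of elements of the next kind $k$. If $k$ has no
index of direction up, give all of $X$ the tag $1$. Otherwise, for each such index
$i$, let
\[
W_i=\{(b,\eps):\theta_i^\uparrow(k,k_b,\eps)\text{ holds, where $k_b$ is the kind
of $b$}\}.
\]
Apply Lemma~\ref{le:rearr}, repeating one of these sets if there are fewer than
$m$, and tag the elements of $X$ by their blocks. Replace membership by the
relation $a\in'b\iff a\in\pi(b)$, leaving kinds, predicates, relations and $\prec$
as they are. Note that $a\in' b$ implies $\rk a<\rk b$.

By (a), for each $b$ the set of pairs $(k_a,[a\in b])$ with $\rk a<\rk b$ is the
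same for $\in'$ as for $\in$. Hence $\theta_0$ still holds between different
levels, and witnesses of direction down still exist. Nothing changes within a
level. An element outside $X$ belongs to the same sets as before, so it keeps its
witnesses of direction up, and the property obtained for earlier kinds is
preserved. The elements of $X$ have the required witnesses by (b).

It remains to return to true membership. Define $e(b)=\{e(a):a\in\pi(b)\}$ by
recursion on rank. If $e$ permutes each level below $\beta$, then the map
$b\mapsto\{e(a):a\in b\}$ permutes $L_\beta$, and hence so does $e$. By induction,
$e$ is an isomorphism from $(V_\lambda,\in',\prec)$ onto $(V_\lambda,\in,\prec)$.
We transport kinds, tags, predicates and relations along it. The cardinalities of
the predicates are unchanged, so we again have a $\lambda$-model.

When all kinds have been treated, (U1)--(U4) hold.
\end{proof}

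\subsection{A finite description of uniform colourings}

\subsubsection{Counting up to a threshold}

Put
\[
K=m^2|C|+2m+1 .
\]
Since $K\ge|C|\ge24$, we have $2^{K-1}-1\ge K^2\ge K|C|$. Let
$\KK=\{0,1,\dots,K,\infty\}$. For a set $A$, let $\|A\|$ be $\min(|A|,K)$ if $A$
is finite and $\infty$ otherwise. For disjoint sets we have
$\|A\cup B\|=\|A\|\oplus\|B\|$, where $\oplus$ is addition with finite sums cut
off at $K$. The \emph{census} of a coloured set maps each $c\in C$ to $\|A_c\|$,
where $A_c$ is the class of its elements of colour $c$.

The next lemma is a version of the small substructure argument for two-variable
logic \cite{GKV97,KO12}.

\begin{lemma}\label{le:coherent}
A coloured set with census $t$ is coherent if and only if a set with exactly
$\min(t(c),K)$ elements of each colour $c$ is coherent.
\end{lemma}

\begin{proof}
It suffices to show that, in a coherent set, a colour class $B$ with at least $K$
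elements can be enlarged arbitrarily, and can be shrunk to exactly $K$ elements.
Fix suitable relations and at most $m$ witnesses for each element.

To enlarge $B$, take distinct $a,a'\in B$. Relate each new element to the old
elements other than $a$ in the way $a$ is related to them. Relate any two among
$a$ and the new elements in the way $a$ and $a'$ are related. The new elements can
then use the witnesses of $a$.

To shrink $B$, let $Z$ contain $m$ elements from each other class, or the whole
class if it has fewer. Let $B_0$ be the set of witnesses in $B$ of elements of
$Z$, so that $|B_0|\le m^2|C|$. Choose $B'$ with $B_0\subseteq B'\subseteq B$ and
$|B'|=K$, and choose $B_1\subseteq B'\setminus B_0$ with $|B_1|=m$. Arrange $B'$
in a cycle, and delete $B\setminus B'$.

To \emph{redirect} a witness $w$ of $a$ to an element $w'$ of the same colour is
to relate $a$ and $w'$ as $a$ and $w$ were originally related. We make the
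following redirections, injectively for each $a$:
\begin{itemize}
\item for $a\notin B\cup Z$, its witnesses in $B$ go to $B_1$;
\item for $a\in B_1$, its witnesses outside $B$ go to $Z$;
\item for $a\in B'$, its witnesses in $B$ go to the $m$ elements following $a$ in
the cycle.
\end{itemize}
Since $K\ge2m+1$, no unordered pair is modified twice. No pair consisting of an
element and one of its unredirected witnesses is modified at all. Every pair is a
copy of an original pair, so $\theta_0$ still holds.
\end{proof}

We may therefore speak of a coherent census.

Consider now a colouring of $V_\beta$, with classes $X_c$. Let $n_\beta$ be its
census. If $\beta=\alpha+1$, let $t_\beta$ be the census of $L_\alpha$. If $\beta$
is a limit, let $t_\beta(c)=\infty$ when $\rk X_c=\beta$, and $t_\beta(c)=0$
otherwise. Let $t_0=0$. For $\beta>0$ we thus have $t_\beta(c)>0$ exactly when
$\rk X_c=\beta$. Denote by $L_\beta(\tau)$ the set of elements of $L_\beta$ with
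trace $\tau$.

\begin{lemma}\label{le:count}
From $n_\beta$, $t_\beta$ and $\tau$ alone one can determine, in time polynomial
in $K$, whether $L_\beta(\tau)$ is infinite, is finite with at least $K|C|$
elements, or has fewer than $K|C|$ elements. In the last case one can also
determine its exact size.
\end{lemma}

\begin{proof}
Write $n,t$ for $n_\beta,t_\beta$. If $n=0$, then $\beta=0$ and the only set on
the level is $\emptyset$, with empty trace. Otherwise put
\[
I=\{c:(c,1)\in\tau\},\qquad J=\{c\in I:(c,0)\in\tau\}.
\]
The set $L_\beta(\tau)$ is empty unless all of the following hold: the colours
occurring in $\tau$ are exactly those with $n(c)>0$; $n(c)\ge2$ for all $c\in J$;
and $t(c)>0$ for some $c\in I$. Assume that they hold. Then $L_\beta(\tau)$
consists of the sets of rank $\beta$ of the form
\begin{equation}\label{eq:form}
\bigcup_{c\in I\setminus J}X_c\;\cup\;\bigcup_{c\in J}Y_c,
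\qquad\emptyset\ne Y_c\subsetneq X_c .
\end{equation}
Such a set certainly has rank $\beta$ if $\rk Y_c=\rk X_c$ for all $c\in J$. If
$X_c$ has an element of maximal rank, every proper subset containing that element
is a $Y_c$ of this sort. If not, $X_c$ is infinite, and removing any one element
gives such a $Y_c$. So there are at least $2^{|X_c|-1}-1\geq 1$ choices when $X_c$
is finite, and infinitely many otherwise.

It follows that $L_\beta(\tau)$ is infinite exactly when $n(c)=\infty$ for some
$c\in J$. If it is finite and $n(c)=K$ for some $c\in J$, it has at least
$2^{K-1}-1\ge K|C|$ elements.

In the remaining case $n(c)=|X_c|<K$ for all $c\in J$, and there are
$\prod_{c\in J}(2^{n(c)}-2)$ sets of the form (\ref{eq:form}). All of them have
rank $\beta$ if $t(c)>0$ for some $c\in I\setminus J$. Otherwise some finite class
has rank $\beta$, so $\beta$ is a successor. We must then subtract the number of
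sets (\ref{eq:form}) that miss the preceding level, which is
\[
\prod_{c\in J,\ t(c)=0}(2^{n(c)}-2)\;\cdot
\prod_{c\in J,\ t(c)>0}(2^{n(c)-t(c)}-1).
\]
All these numbers have at most $K|C|$ binary digits.
\end{proof}

The calculation in this proof makes sense for any $n,t:C\to\KK$ with $t\le n$. A
\emph{plan} for $(n,t)$ assigns a value $\sigma(\tau,d)\in\KK$ to every
$\tau\subseteq C\times\{0,1\}$ and $d\in C$, subject to the following condition
for each $\tau$:
\begin{itemize}
\item if the calculation gives ``infinite'', then $\max_d\sigma(\tau,d)=\infty$;
\item if it gives ``finite, at least $K|C|$'', then $\max_d\sigma(\tau,d)=K$;
\item if it gives a number $N$, then either $\sum_d\sigma(\tau,d)=N$, or this
(ordinary) sum is less than $N$ and $\max_d\sigma(\tau,d)=K$.
\end{itemize}
In each case the condition says precisely that a set of the given size can be
partitioned into parts $A_d$ with $\|A_d\|=\sigma(\tau,d)$. In the second case,
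necessity is the pigeonhole principle, and for sufficiency the surplus goes to a
part with value $K$. Consequently:
\begin{quote}
$(*)$\quad For any colouring of $V_\beta$, the plans for $(n_\beta,t_\beta)$ are
exactly the functions
$(\tau,d)\mapsto\|\{b\in L_\beta(\tau):b\text{ has colour }d\}\|$ that arise from
its extensions to $V_{\beta+1}$.
\end{quote}

\subsubsection{Construction of the automaton}

A \emph{state} of the automaton $\mathcal A_\psi$ is a triple $(n,t,H)$, where
$n,t:C\to\KK$ satisfy $t\le n$ and $H$ is a set of requests. The \emph{initial}
state is $q_{\mathrm{in}}=(0,0,\emptyset)$. A state is \emph{accepting} if
$H=\emptyset$ and coloured sets with census $n$ satisfy $\psi_{\mathrm{fin}}$. The
\emph{flags} are the symbols $\mathsf{size}(c,k)$, $\mathsf{new}(c)$ and
$\mathsf{clear}(r)$, for $c\in C$, $k\in\KK$ and requests $r$.

A triple $((n,t,H),F,(n',t',H'))$ is a \emph{transition} if there is a plan
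$\sigma$ for $(n,t)$ with the properties below, where $A$ is the set of requests
answered by some $(\tau,d)$ with $\sigma(\tau,d)>0$:
\begin{enumerate}[(T1)]
\item $d$ fits $\tau$ whenever $\sigma(\tau,d)>0$;
\item $t'$ is coherent;
\item $t'(d)=\bigoplus_\tau\sigma(\tau,d)$ and $n'(d)=n(d)\oplus t'(d)$, for all
$d\in C$;
\item $H'$ consists of $H\setminus A$ and the requests $(c,i)$ with $t'(c)>0$;
\item $F$ consists of $\mathsf{size}(c,n(c))$ for all $c$, $\mathsf{new}(c)$ for
all $c$ with $t'(c)>0$, and $\mathsf{clear}(r)$ for all requests
$r\notin H\setminus A$.
\end{enumerate}

For a set $F$ of flags we define a state $\Lim F=(n,t,H)$. If
$\mathsf{new}(c)\in F$, then $n(c)=t(c)=\infty$. Otherwise $t(c)=0$, and $n(c)$ is
the largest $k$ with $\mathsf{size}(c,k)\in F$, or $0$ if there is none. The set
$H$ consists of the requests $r$ with $\mathsf{clear}(r)\notin F$.

A \emph{run} of length $\mu$ consists of states $q_\beta$, for $\beta\le\mu$, and
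sets of flags $F_\beta$, for $\beta<\mu$. Every $(q_\beta,F_\beta,q_{\beta+1})$
must be a transition. At every limit $\beta\le\mu$ we require
$q_\beta=\Lim G_\beta$, where $G_\beta$ is the set of flags that belong to
$F_\gamma$ for cofinally many $\gamma<\beta$. The run is \emph{accepting} if
$q_0=q_{\mathrm{in}}$ and $q_\mu$ is accepting.

\subsection{Soundness and complexity of the decision procedure}

Lemma~\ref{le:run} shows that the automaton describes uniform colourings
correctly. Lemma~\ref{le:short} shows how to analyse its runs. Together with the
reflection principle they yield Theorem~\ref{th:main}.

\begin{lemma}\label{le:run}
For every limit ordinal $\lambda$, the set $V_\lambda$ has a uniform colouring if
and only if $\mathcal A_\psi$ has an accepting run of length $\lambda$.
\end{lemma}

\begin{proof}
The \emph{state of} a colouring of $V_\beta$ is $(n_\beta,t_\beta,H_\beta)$. Here
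$H_\beta$ is the set of requests $(c,i)$ such that, for some $\alpha<\beta$, the
colour $c$ occurs on $L_\alpha$ and no set of rank strictly between $\alpha$ and
$\beta$ answers $(c,i)$. The empty colouring has state $q_{\mathrm{in}}$.

Suppose that a colouring of $V_\beta$ is extended to $V_{\beta+1}$, and let
$\sigma$ be the plan given by $(*)$. Then (T3) and (T4) compute the state of the
extension. Conditions (T1) and (T2) are equivalent to (U1) and (U2) for $L_\beta$,
the latter by Lemma~\ref{le:coherent}. Let $A_\beta$ be the set of requests
answered on $L_\beta$, and let $F_\beta$ be given by (T5).

We claim that at a limit $\beta$ the state of the colouring is $\Lim G_\beta$. If
$\mathsf{new}(c)\in G_\beta$, then the class of $c$ is infinite and has rank
$\beta$. If not, the class stops growing below $\beta$, so $t_\beta(c)=0$ and
$n_\gamma(c)=n_\beta(c)$ for all sufficiently large $\gamma<\beta$. Finally, by
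the definition of $H_\beta$, we have $r\in H_\beta$ if and only if
$r\in H_\gamma\setminus A_\gamma$ for all sufficiently large $\gamma<\beta$. This
means that $\mathsf{clear}(r)\notin G_\beta$, and the claim follows.

Conditions (U3) and (U4) say that the state of the colouring of $V_\lambda$ is
accepting. So the states of the restrictions of a uniform colouring form an
accepting run. Conversely, given an accepting run, colour the levels by
transfinite recursion. At step $\beta$, use $(*)$ to realize a plan that justifies
the transition $(q_\beta,F_\beta,q_{\beta+1})$. By induction, the colouring of
$V_\beta$ has state $q_\beta$ for all $\beta\le\lambda$. The resulting colouring
is uniform.
\end{proof}

Call $(p,F,q)$ \emph{realizable} if there is a run of nonzero length from $p$ to
$q$ with $\bigcup_\beta F_\beta=F$. The following argument adapts the short-run
technique for ordinal automata \cite{Buc65,DR10}.

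\begin{lemma}\label{le:short}
Every realizable triple is realized by a run of length less than $\omega^\omega$.
Realizability can be decided in space polynomial in $K+|\psi|$.
\end{lemma}

\begin{proof}
The \emph{composition} of $(p,F,q)$ and $(q,F',r)$ is $(p,F\cup F',r)$. Let
$\mathcal T_0$ be the closure of the set of transitions under composition, and let
$\mathcal T_{h+1}$ be the closure under composition of
\[
\mathcal T_h\cup\{(p,F,\Lim F):(p,F,p)\in\mathcal T_h\}.
\]
Runs can be concatenated, and a run from $p$ to $p$ can be repeated $\omega$
times. Hence every triple in $\mathcal T_h$ is realized by a run of length less
than $\omega^{h+1}$.

Conversely, we show by induction on $h$ that the triple of a run belongs to
$\mathcal T_h$ if $|G_\beta|<h$ at all its limit positions $\beta$. For $h=0$ the
run is finite. To pass from $h$ to $h+1$ we use an inner induction on the length
$\mu$ of the run. At a successor it is enough to compose with the last transition.

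Let $\mu$ be a limit, and put $G=G_\mu$, so that $|G|\le h$. Choose $\gamma<\mu$
from which on only flags in $G$ occur. Let $\nu$ be the least limit in
$(\gamma,\mu]$ with $G_\nu=G$. Some state $p$ occurs cofinally often below $\nu$.
So there are positions $\beta_1,\beta_2$ with $\gamma<\beta_1<\beta_2<\nu$ between
which the run realizes $(p,G,p)$. Every limit $\beta\in(\gamma,\nu)$ has
$G_\beta\subsetneq G$, and therefore $(p,G,p)\in\mathcal T_h$. As $q_\mu=\Lim G$,
we get $(p,G,q_\mu)\in\mathcal T_{h+1}$. The triple of the run up to $\beta_1$ is
in $\mathcal T_{h+1}$ by the inner induction. The composition of these two is the
triple of the whole run.

Thus the realizable triples are those of $\mathcal T_{f+1}$, where $f$ is the
number of flags. Both $f$ and the number $s$ of bits of a triple are polynomial in
$K$.

To verify a transition nondeterministically, go through the traces $\tau$ one at a
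time. For each, guess the values $\sigma(\tau,d)$, check them by
Lemma~\ref{le:count} and (T1), and retain only the partial sums in (T3) and the
requests answered so far. For (T2), guess relations on at most $K|C|$ elements.
This takes space polynomial in $K+|\psi|$, and by Savitch's theorem so does a
deterministic test.

A shortest composition never repeats a partial result, so it has at most $2^s$
factors. By recursive halving, membership in $\mathcal T_{h+1}$ reduces to
membership in $\mathcal T_h$ with recursion depth $O(s)$, and membership in
$\mathcal T_0$ reduces to the test for transitions in the same way. The total
depth is $O(fs)$, and each call stores $O(s)$ bits.
\end{proof}

We now have all that is needed for the main theorem.

\begin{theorem}\label{th:main}
The satisfiability problem for $\VS$ is decidable in exponential space. Every
satisfiable $\VS$-formula has a model of rank less than $\omega^\omega$.
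\end{theorem}

\begin{proof}
We show that $\varphi$ is satisfiable if and only if the following holds for one
of the conjunctions $\psi$ of Lemma~\ref{le:normal}:
\begin{quote}
$(**)$\quad $\mathcal A_\psi$ has an accepting state $p$ and sets of flags $F,G$
such that $p=\Lim G$ and both $(q_{\mathrm{in}},F,p)$ and $(p,G,p)$ are
realizable.
\end{quote}
Since $K$ is at most exponential in a polynomial in $|\varphi|$, this can be
tested in exponential space by Lemma~\ref{le:short}.

Suppose that $\varphi$ is satisfiable. A closed unbounded class contains
arbitrarily large ordinals of uncountable cofinality. So, by reflection, $\varphi$
is satisfiable in $V_\lambda$ for some such $\lambda$. By Lemmas~\ref{le:normal},
\ref{le:uniform} and~\ref{le:run}, some $\mathcal A_\psi$ has an accepting run of
length $\lambda$. Put $G=G_\lambda$ and $p=\Lim G$, and choose $\gamma<\lambda$
from which on only flags in $G$ occur.

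Starting from any position beyond $\gamma$, we can choose an increasing
$\omega$-sequence of positions such that all flags of $G$ occur between any two
consecutive terms. Its supremum $\beta$ is less than $\lambda$, and $G_\beta=G$,
so $q_\beta=p$. Two such positions $\beta$ give $(**)$.

Conversely, assume $(**)$, and realize the two triples by runs of lengths
$\alpha,\delta<\omega^\omega$. Let $\kappa$ be an uncountable cardinal. Follow the
first run by $\kappa$ copies of the second. At each limit of copies the set of
cofinal flags is $G$, and $\Lim G=p$. So this is an accepting run, of length
$\alpha+\delta\cdot\kappa=\kappa$. By the same three lemmas, it yields an
interpretation that satisfies $\varphi$ in $V_\kappa$.

This interpretation can be chosen independently of $\kappa$. Indeed, the model is
built level by level, so we can use the same colours and relations on $V_\alpha$
for all $\kappa$. The colourings of $V_\alpha$ and $V_\kappa$ both have state $p$,
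and hence the same census. The unique element of each $N_x$ therefore lies in
$V_\alpha$. By (\ref{eq:bound}), the relations involve only elements of
$V_\alpha$.

We have obtained one interpretation, of rank less than $\omega^\omega$, that
satisfies $\varphi$ in $V_\kappa$ for every uncountable cardinal $\kappa$. These
cardinals meet every closed unbounded class, so by reflection it is a model of
$\varphi$.
\end{proof}

\begin{corollary}
ZFC proves or refutes the existential closure of every $\VS$-formula. In
particular, it decides every two-variable sentence in the language $\{=,\in\}$,
and every prenex sentence of that language with prefix $\exists^*Q_1Q_2$ or
$\forall^*Q_1Q_2$, where $Q_1,Q_2\in\{\forall,\exists\}$. The truth of these
sentences can be decided in exponential space.
\end{corollary}

\begin{proof}
For each $\varphi$, the proof above shows in ZFC that $\varphi$ is satisfiable if
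and only if the algorithm accepts it, and ZFC verifies every terminating
computation. For the prenex sentences, negate if necessary and regard the initial
existential variables as parameters.
\end{proof}

\begin{corollary}
Satisfiability of $\VS$-formulae in $V_\omega$, the universe of hereditarily
finite sets, is decidable in exponential space.
\end{corollary}

\begin{proof}
An accepting run of length $\omega$ exists if and only if $\mathcal T_0$ contains
triples $(q_{\mathrm{in}},F,p)$ and $(p,G,p)$ with $\Lim G$ accepting.
\end{proof}

\section{Expressiveness of the language $\VS$}

The set former $x=\{u:\eta(u)\}$ is expressed by
$(\forall u)(u\in x\leftrightarrow\eta(u))$, whenever $\eta$ quantifies only $u$
and $v$ and obeys Restriction~II. Table~\ref{tab} lists some instances and some
other constructs. By Theorem~\ref{th:main}, arbitrary propositional combinations
of these constructs, with rank comparison and finiteness, are decidable in
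exponential space.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|}
\hline
$x=y\cup z$ & $(\forall u)(u\in x\leftrightarrow u\in y\vee u\in z)$\\ \hline
$x=y\setminus z$ & $(\forall u)(u\in x\leftrightarrow u\in y\wedge u\notin z)$\\ \hline
$x=\{y_1,\dots,y_k\}$ & $(\forall u)(u\in x\leftrightarrow\bigvee_i u=y_i)$\\ \hline
$x=\pow(y)$ & $(\forall u)(u\in x\leftrightarrow(\forall v)(v\in u\rightarrow v\in y))$\\ \hline
$x=\bigcup y$ & $(\forall u)(u\in x\leftrightarrow(\exists v)(u\in v\wedge v\in y))$\\ \hline
$x=V_{\rk y}$ & $(\forall u)(u\in x\leftrightarrow u\prec y)$\\ \hline
$x$ is transitive & $(\forall u)(\forall v)(u\in v\wedge v\in x\rightarrow u\in x)$\\ \hline
$x$ is an ordinal & $x$ is transitive and
$(\forall u)(\forall v)(u\in x\wedge v\in x\rightarrow u\in v\vee u=v\vee v\in u)$\\ \hline
$x=\operatorname{dom}R$ & $(\forall u)(u\in x\leftrightarrow(\exists v)\,\langle u,v\rangle\in R)$\\ \hline
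$S=R^{-1}$ & $(\forall u)(\forall v)(\langle u,v\rangle\in S\leftrightarrow\langle v,u\rangle\in R)$\\ \hline
$S=R\setminus R'$ & $(\forall u)(\forall v)(\langle u,v\rangle\in S\leftrightarrow
\langle u,v\rangle\in R\wedge\langle u,v\rangle\notin R')$\\ \hline
\end{tabular}
\caption{Some constructs expressible in $\VS$ (relations are horizontal).}
\label{tab}
\end{table}

Stratified languages embed in $\VS$. Consider formulae with variables of sorts
$0,\dots,k$, where $k$ is part of the input and is written in unary. As in
\cite{CN13}, sort $0$ ranges over a nonempty domain $D$, and sort $i+1$ over the
full powerset of the range of sort $i$. The atoms are $X^i=Y^i$, $X^i\in Y^{i+1}$
and $\langle X^0,Y^0\rangle\in R$, where $R$ is a free variable for a relation on
$D$ that occurs only in atoms of this last form. Such a formula has \emph{width
two} if no subformula has more than two free variables that are bound in the whole
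formula. General union and powerset, at every sort, have definitions of width two.

\begin{corollary}\label{co:strat}
Satisfiability of stratified formulae of width two is decidable in exponential
space, uniformly in the number of sorts.
\end{corollary}

\begin{proof}
Take parameters $d_0,\dots,d_k$. Require that $d_0$ be nonempty, that its members
have equal rank, that $d_{i+1}=\pow(d_i)$, and that each free variable of sort $i$
belong to $d_i$. Delete vacuous quantifiers, and relativize the quantifiers of
sort $i$ to $d_i$. Because the width is two, the bound variables can be renamed
$u$ and $v$, from the outside in. Every domain $D$ is in bijection with a subset
of some level, and all relations on that subset are horizontal. Hence the
resulting $\VS$-formula is equisatisfiable with the given one.
\end{proof}

\subsection{Optimality of the main theorem}

We show that neither bound in Theorem~\ref{th:main} can be improved, and that a
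small addition to the language destroys decidability. All three arguments use rank
comparison. In the first, the rows of a tiling are placed on the classes of a
preorder, as is done in \cite{SZ12}.

\begin{theorem}
The satisfiability problem for $\VS$ is \textsf{EXPSPACE}-complete, even without
relation variables.
\end{theorem}

\begin{proof}
We reduce from exponential corridor tiling, which is \textsf{EXPSPACE}-complete
(see \cite{vEB97}). An instance consists of a finite set of tiles with horizontal
and vertical compatibility relations, an initial and a final tile, and a number
$n$ in unary. The question is whether some rectangle of width $2^n$ can be tiled
so that its first row begins with the initial tile and its last row with the final
tile.

We use parameters $g$, $p_1,\dots,p_n$, and $y_t$ for each tile $t$. A \emph{cell}
is a member $a$ of $g$. Its \emph{position} is the number with binary digits
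$[a\in p_j]$, and it carries the tile $t$ if $a\in y_t$. The formula states the
following.
\begin{enumerate}
\item The set $g$ is finite, every cell carries exactly one tile, and distinct
cells of equal rank have distinct positions.
\item The level of every cell contains a cell of position $0$. If the given cell
has position $j<2^n-1$, its level also contains a cell of position $j+1$ with a
horizontally compatible tile.
\item If $u$ is a nonempty set of cells and some cell has rank at least $\rk u$,
then some cell has rank $\rk u$.
\item Let $v$ be a cell, and let $u\approx v$ be a nonempty set of cells that all
have the position of $v$ and all carry the tile $t$. Then the tile of $v$ may be
placed above $t$.
\item Some cell of least rank has position $0$ and carries the initial tile. Some
cell has position $0$ and carries the final tile.
\end{enumerate}
Each condition is a $\VS$-formula of polynomial size. In particular, the
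comparison of positions in 4 is the conjunction over $j$ of
\[
\bigl(v\in p_j\rightarrow(\forall v)(v\in u\rightarrow v\in p_j)\bigr)\wedge
\bigl(v\notin p_j\rightarrow(\forall v)(v\in u\rightarrow v\notin p_j)\bigr).
\]

In a model, by 1 and 2, the cells occupy finitely many levels and form a complete
row on each. By 3 and 4, applied to singletons, these levels are consecutive and
adjacent rows are compatible. By 5, an initial segment of the rows is a solution.

Conversely, place the rows of a solution on consecutive finite levels with at
least $2^n$ elements each. Every nonempty set of cells has a member on the level
immediately below its own, so 3 and 4 hold. The other conditions are immediate.
\end{proof}

\begin{proposition}
For every $k\ge1$ there is a satisfiable $\VS$-formula all of whose models have
rank at least $\omega^k$.
\end{proposition}

\begin{proof}
Take parameters $e,x_0,\dots,x_k$. Require that $e$ be a union of levels and that
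$x_k\ne\emptyset$. For $i<k$, require also that every $u\in x_{i+1}$ be a nonempty
subset of $x_i$, and that the level of $u$ contain both a subset of $e$ and a set
disjoint from $e$.

Such a $u$ has limit rank, since every set of rank $\alpha+1$ meets $L_\alpha$. By
induction, for $i\ge1$ the ranks of the members of $x_i$ are nonzero multiples of
$\omega^i$. For a model, let $x_0=V_{\omega^k+1}$, let $e$ consist of its members
of even rank, and let $x_{i+1}$ consist of the subsets of $x_i$ whose rank is a
limit not exceeding $\omega^k$. By induction, $x_i$ has a member at every rank up
to $\omega^k$ that is a nonzero multiple of $\omega^i$. Hence $x_k\neq\emptyset$.
\end{proof}

\begin{proposition}
Satisfiability becomes undecidable if $\VS$ is extended by a predicate ``is a
singleton'' applicable to bound variables. The same therefore holds for its
extension by a third bound variable, by the quantifier ``there is exactly one'',
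or by atoms $\langle u,u\rangle=v$ for Kuratowski pairs.
\end{proposition}

\begin{proof}
We reduce from the halting problem for two-counter machines started with zero
counters \cite{Min67}. Take pairwise disjoint parameters $y_s$, one for each
machine state $s$, and require them to be finite. For $k=1,2$ take parameters
$a_k$ and $a_k^+,a_k^-\subseteq a_k$, the last two having at most one member on
each level. Require the following.
\begin{enumerate}
\item A set belongs to $a_k\setminus a_k^+$ if and only if it is the singleton of
a member of $a_k\setminus a_k^-$.
\item Some member of $y_{s_0}$, where $s_0$ is the initial state, lies on a level
that meets neither $a_1$ nor $a_2$.
\item Let $u\in y_s$ with $s$ not halting. Consider the instruction executed in
state $s$ when counter $k$ is nonzero exactly if $a_k$ meets the level of $u$.
Then $\{u\}\in y_{s'}$ for the next state $s'$. Moreover, $a_k^-$ meets the level
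of $u$ exactly if counter $k$ is decremented, and $a_k^+$ meets the level of
$\{u\}$ exactly if it is incremented.
\end{enumerate}
Two variables suffice, because $v=\{u\}$ means that $u\in v$ and $v$ is a
singleton. By 1, whenever $a_k\cap L_\alpha$ is finite,
\[
|a_k\cap L_{\alpha+1}|
=|a_k\cap L_\alpha|-|a_k^-\cap L_\alpha|+|a_k^+\cap L_{\alpha+1}| .
\]
So the iterated singletons of the element in 2 follow the computation. Since the
sets $y_s$ are finite, the computation halts. Conversely, a halting computation
gives a model: start at level $2$, choose non-singletons as the members of
$a_k^+$, and let 1 generate the rest of $a_k$.

Each of the three other extensions defines the predicate. For the last one, use
$(\exists v)(u\in v\wedge(\exists u)\,\langle u,u\rangle=v)$.
\end{proof}

\subsection{Applying $\VS$ to modal logic}

In Boolean modal logic with converse and identity, the modalities $[r]$ are
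indexed by terms $r$ built from relation symbols and the identity by Boolean
operations and converse. It contains $\mathsf K$, multi-modal $\mathsf K$, and the
universal modality. Each term $r$ has an evident quantifier-free definition
$r(u,v)$.

Take a parameter $w$ for the set of worlds, and a parameter $x_p$ for each
propositional letter $p$. The standard translation $\tau_u$ commutes with the
connectives and is given by
\[
\tau_u(p)\equiv u\in x_p,\qquad
\tau_u([r]\eta)\equiv(\forall v)\bigl(v\in w\wedge r(u,v)\rightarrow\tau_v(\eta)\bigr),
\]
where $\tau_v$ is defined in the same way with $u$ and $v$ exchanged.

\begin{lemma}
A modal formula $\eta$ is satisfiable in a Kripke model if and only if the
$\VS$-formula
\[
(\forall u)(\forall v)(u\in w\wedge v\in w\rightarrow u\approx v)\;\wedge\;
(\exists u)(u\in w\wedge\tau_u(\eta))
\]
is satisfiable.
\end{lemma}

\begin{proof}
An interpretation with $w\ne\emptyset$ induces a Kripke model on $w$, by
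restricting the relations and the sets $x_p$. By induction on $\eta$, the formula
$\tau_u(\eta)$ defines in $w$ the set of worlds at which $\eta$ holds. As in
Corollary~\ref{co:strat}, every Kripke model has an isomorphic copy whose worlds
lie on one level, and the relations of this copy are horizontal.
\end{proof}

Reflexivity, symmetry and seriality can be imposed by further conjuncts, and
nominals are parameters. The decidability of these modal logics is well known
\cite{LSW01}. What Theorem~\ref{th:main} adds is that their translations can be
combined with arbitrary $\VS$-constraints on worlds, sets of worlds, families of
such sets, and so on, without losing decidability.

\section{Conclusions and future work}

Set theory with two bound variables and arbitrarily many free variables is
decidable, and ZFC settles the satisfiability of each of its formulae. This
remains true with rank comparison, finiteness of parameters, and horizontal
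relations. General union, powerset, the logic $\mathsf K$ and Boolean modal logic,
all discussed in \cite{CN13}, thus fit in a single decidable language, in
one-sorted as well as stratified form. We have not treated composition of
relations, which is also proposed there.

Several questions remain. Our lower bound uses rank comparison and finiteness, so
the exact complexity of the fragment with $=$ and $\in$ alone is not determined.
We do not know whether decidability survives when $\Fin$ is applied to bound
variables, or when relations may connect different levels. Finally, our
constructions use the axiom of choice, and it would be interesting to know whether
ZF suffices for the fragment with $=$ and $\in$, as it does for three quantifiers.

\end{document}
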